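\documentclass[11pt]{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wad}{W_{\mathrm{ad}}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs of the state bounds and error estimates\\ for locally averaged McCormick relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally averaged McCormick relaxations give approximate dual bounds for bilinear optimal control problems, provided that the states obey pointwise bounds and that the averaging error is under control. Pokotylo and Manns recently verified both requirements for two elliptic model problems in several dimensions. We give a shorter verification that treats both problems by one method.

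The state bound follows from inserting a truncation into an adjoint equation. This needs no iteration, no differential inequality, and no $H^2$-regularity, and it lowers the numerical factor in the bound from $8$ to $\sqrt6$. The error bound follows from a direct energy estimate. It gives the order $3/2$ in $H^1$, where the earlier analysis gives $3/2$ in $L^2$ and $3/4$ in $H^1$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Certifying global optimality for a nonconvex optimal control problem requires a lower bound on its optimal value. If the nonconvexity comes from a product $uw$ of state and control, one can replace the product by a new variable that is subject to the linear inequalities of McCormick \cite{McC}. Leyffer and Manns \cite{LM} keep the number of these inequalities small by first averaging $u$ and $w$ over the cells of a grid; see also \cite{KM}. Their theory rests on $L^\infty$-bounds for the states and on an estimate of the averaging error. The main result of Pokotylo and Manns \cite{PM} is that both are available for two model problems on multi-dimensional domains. This is the result that we prove again here.

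In both problems, an objective $j(u,w)+\alpha\TV(w)$ is minimized over the controls in
$\wad\coloneqq\{w\in L^\infty(\Omega): w_\ell\le w\le w_u\text{ a.e.}\}$, where $w_\ell<w_u$ are real numbers. The first problem, (OCP$_E$), is posed on a bounded Lipschitz domain $\Omega\subset\R^n$, $n\in\{1,2,3\}$. Its state $u\in H_0^1(\Omega)$ solves
\begin{equation}\label{eq:E}
a[u,v]\coloneqq\int_\Omega A\nabla u\cdot\nabla v+\int_\Omega wuv=\int_\Omega fv
\quad\text{for all }v\in H_0^1(\Omega).\tag{E}
\end{equation}
Here $f\in L^2(\Omega)$, and $A$ is a measurable, possibly nonsymmetric matrix field with $A\xi\cdot\xi\ge\beta|\xi|^2$ and $|A\xi|\le\Lambda|\xi|$ a.e.\ for all $\xi\in\R^n$, where $\beta>0$. We assume $w_\ell>-\beta/c_p^2$, with $c_p$ the Poincar\'e constant.

The second problem, (OCP$_H$), is posed on a square $\Omega\subset\R^2$. Its state $u\in H^1(\Omega,\CC)$ solves the Helmholtz equation
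\begin{equation}\label{eq:H}
a[u,v]\coloneqq\int_\Omega\nabla u\cdot\nabla\bar v-k_0^2\int_\Omega(u+qwu)\bar v-ik_0\int_{\partial\Omega}u\bar v
=k_0^2\int_\Omega qwu_0\bar v\tag{H}
\end{equation}
for all $v\in H^1(\Omega,\CC)$. Here $k_0>0$ is small, $u_0$ is a plane wave, and $q=\tilde q\,1_{\tilde\Omega}$ with $\tilde q>0$ and $\tilde\Omega\subset\Omega$.

For \eqref{eq:E}, the state bound \cite[Theorem~4.1]{PM} is derived with Stampacchia's method \cite{KS,Tr}. One compares two level sets of $u$ and iterates the resulting nonlinear inequality. Known variants replace this recursion by a differential inequality \cite{HS} or by symmetrization \cite{Ta}. For \eqref{eq:H}, the bound in \cite{PM} is deduced from an $H^2$-regularity theorem. The error estimates, \cite[Theorem~4.4]{PM} and its Helmholtz counterpart, then follow from an Aubin--Nitsche argument as in \cite[Lemma~3.1]{LM}, and a further argument transfers them to $H^1$ at half the order.

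We use two test functions instead. The first is a truncation of an adjoint state. It bounds the measure of each level set of that state outright, so different levels never have to be compared, and the bound on $u$ follows from the Cauchy--Schwarz inequality. The second is $u|u-u_h|^2$, where $u_h$ is the locally averaged state. It controls the one term that obstructs a direct energy estimate of $u-u_h$. For both test functions the boundary term in \eqref{eq:H} is purely imaginary, so the Helmholtz equation is covered by taking real parts.

The tools are classical. The level set estimate by truncation comes from the theory of equations with $L^1$-data, see B\'enilan et al.\ \cite[\S4]{BBGGPV}, and is close to the weak-type bound for Green functions in \cite{GW}. The duality between $L^1$-data and bounded solutions goes back to Stampacchia \cite{St}, who used it in the opposite direction. The second test function is the one from Caccioppoli's inequality, with the error in the role of the cutoff. Our contribution is to show that these tools suffice for the results of \cite{PM} and improve them.

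Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:avg} recalls the averaged equations and the assumptions to be checked. We check them for (OCP$_E$) in Section~\ref{sec:E} and for (OCP$_H$) in Section~\ref{sec:H}. Section~\ref{sec:TV} adds a brief proof of the compactness theorem for the discrete total variation from \cite{PM}, and Section~\ref{sec:concl} concludes.

\section{Notation and Constants}\label{sec:notation}
\paragraph{Operators.}
For a finite partition $\mathcal Q_h$ of $\Omega$, the operator $P_h$ replaces a function by its mean on each cell. It is the $L^2$-orthogonal projection onto the cellwise constant functions, and it preserves constant upper and lower bounds. The largest cell diameter is $d_h$. We write $w^\pm\coloneqq\max\{\pm w,0\}$. For $k>0$ and real or complex $z$, we define the truncation
\[
T_kz\coloneqq\min\{|z|,k\}\sgn z,\qquad\text{where }\sgn z\coloneqq z/|z|\text{ and }\sgn0\coloneqq0 .
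\]

\paragraph{Vector spaces.}
The norm of $L^r(\Omega)$ is $\|\cdot\|_r$. For \eqref{eq:E}, the state space is $V\coloneqq H_0^1(\Omega)$ with $\|v\|_V\coloneqq\|\nabla v\|_2$, and $\|v\|_2\le c_p\|\nabla v\|_2$. For \eqref{eq:H}, it is $V\coloneqq H^1(\Omega,\CC)$ with $\|v\|_V^2\coloneqq\|v\|_2^2+\|\nabla v\|_2^2$, and $\lambda>0$ satisfies $\lambda\|v\|_V^2\le\|\nabla v\|_2^2+\|v\|_{L^2(\partial\Omega)}^2$. In both cases, $V\cap L^\infty$ is closed under products and the product rule holds.

\paragraph{Constants.}
Since $n\le3$, there are Sobolev constants with $\|v\|_r\le C_r\|v\|_V$ for $r\in\{4,6\}$. For \eqref{eq:E} they are called $C_0^{imb}(r)$ in \cite{PM}. We set
\[
W\coloneqq\max\{-w_\ell,w_u\},\qquad
\kappa\coloneqq\sqrt6\,C_4C_6(\meas\Omega)^{1/12},\qquad
\mu\coloneqq\Bigl(1+\frac{2\Lambda}{\beta}\Bigr)\kappa+C_4\sqrt\kappa,
\]
with $\Lambda=\beta=1$ in the case of \eqref{eq:H}.

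\section{Local averaging and assumptions}\label{sec:avg}
\paragraph{Averaged equations.}
Let $a_h$ be the form obtained from $a$ by replacing the product $wu$ by $(P_hw)(P_hu)$. The locally averaged state $u_h\in V$ solves \eqref{eq:E} or \eqref{eq:H} with $a_h$ in place of $a$ and the same right-hand side.

\paragraph{Assumptions.}
The relaxation theory requires the following; see \cite[Assumptions~3.3 and~3.4]{PM}.

\begin{assumption}[Grids]\label{ass:grid}
Every cell $Q\in\mathcal Q_h$ lies in a ball of measure at most $C\meas Q$, with $C$ independent of $Q$ and $h$.
\end{assumption}

\begin{assumption}[PDEs]\label{ass:pde}\leavevmode
\begin{enumerate}
\item The states $u$ and $u_h$ exist and are unique for every $w\in\wad$.
\item There is $u^*\in\R$ with $\|u\|_\infty\le u^*$ and $\|u_h\|_\infty\le u^*$ for all $w\in\wad$ and all $h$.
\item For every $w\in\wad$, we have $u_h\to u$ in $V$ as $d_h\to0$.
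\end{enumerate}
\end{assumption}
Our first and third items are items 2 and 5 of \cite[Assumption~3.4]{PM}. Our second item gives the other three, because the constants $\pm u^*$ then bound the real and imaginary parts of both $u$ and $P_hu_h$, independently of the cell and of $h$.

\paragraph{Consistency error.}
Assumption~\ref{ass:grid} is in force from now on. It enters only through the standard estimates
\begin{equation}\label{eq:Ph}
\|v-P_hv\|_2\le\delta_h\|\nabla v\|_2,\qquad
\|w-P_hw\|_1\le\delta_h\TV(w),\qquad \delta_h\coloneqq c_0d_h,
\end{equation}
for $v\in H^1$ and $w\in\BV(\Omega)$, where $c_0$ does not depend on $h$. Appendix~\ref{app} recalls their proof. As in \cite{LM,KM}, orthogonality lets us apply them twice in each term.

\begin{lemma}\label{lem:cons}
For $w\in L^\infty(\Omega)$ and real or complex $y,v\in H^1\cap L^\infty$,
\[
\Bigl|\int_\Omega\bigl(wy-(P_hw)(P_hy)\bigr)v\Bigr|
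\le\delta_h\|w-P_hw\|_2\|\nabla(yv)\|_2+\delta_h^2\|w\|_\infty\|\nabla y\|_2\|\nabla v\|_2 .
\]
\end{lemma}
\begin{proof}
We have $wy-(P_hw)(P_hy)=(w-P_hw)y+(P_hw)(y-P_hy)$. Both $w-P_hw$ and $(P_hw)(y-P_hy)$ have mean zero on every cell. Hence the integral equals
\[
\int_\Omega(w-P_hw)\bigl(yv-P_h(yv)\bigr)+\int_\Omega(P_hw)(y-P_hy)(v-P_hv).
\]
Apply the Cauchy--Schwarz inequality and \eqref{eq:Ph}.
\end{proof}

\section{Verification for the model problems}
\subsection{Verification for \texorpdfstring{(OCP$_E$)}{(OCP-E)}}\label{sec:E}
\paragraph{Assumption~\ref{ass:pde}, item 1.}
Put $\gamma\coloneqq\beta+\min\{c_p^2w_\ell,0\}>0$. Both $\int_\Omega wv^2$ and $\int_\Omega(P_hw)(P_hv)v=\int_\Omega(P_hw)(P_hv)^2$ are at least $\min\{w_\ell,0\}\|v\|_2^2$. Thus $a[v,v]$ and $a_h[v,v]$ are at least $\gamma\|\nabla v\|_2^2$. By the Lax--Milgram lemma, $u$ and $u_h$ exist, are unique, and satisfy
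\begin{equation}\label{eq:energy}
\|\nabla u\|_2,\ \|\nabla u_h\|_2\le c_p\gamma^{-1}\|f\|_2 .
\end{equation}

\paragraph{Assumption~\ref{ass:pde}, item 2.}
The next theorem contains \cite[Theorem~4.1]{PM}, which has $8$ in place of $\sqrt6$.

\begin{theorem}\label{thm:bound}
Let $-\beta/c_p^2<w_\ell<w_u$. For every $w\in\wad$, the solution of \eqref{eq:E} satisfies
\[
\|u\|_\infty\le\frac{\kappa}{\gamma}\|f\|_2
=\frac{\sqrt6\,C_4C_6(\meas\Omega)^{1/12}}{\beta+\min\{c_p^2w_\ell,0\}}\,\|f\|_2 .
\]
For $n=1$, it also satisfies $\|u\|_\infty\le(\meas\Omega)^{3/2}\|f\|_2/(4\gamma)$.
\end{theorem}
\begin{proof}
\textbf{The negative part of $w$.} Define
\[
b[y,v]\coloneqq\int_\Omega A\nabla y\cdot\nabla v+\int_\Omega w^+yv,\qquad F\coloneqq f+w^-u .
\]
We have $c_p^2w^-\le\beta-\gamma$, and $\|u\|_2\le c_p^2\gamma^{-1}\|f\|_2$ by \eqref{eq:energy}. Therefore
\begin{equation}\label{eq:F}
b[u,v]=\int_\Omega Fv\quad\text{for all }v\in V,\qquad\|F\|_2\le\frac\beta\gamma\|f\|_2 .
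\end{equation}

\textbf{The adjoint state.} Let $g\in L^\infty(\Omega)$ with $\|g\|_1=1$. The Lax--Milgram lemma gives $p\in V$ with $b[v,p]=\int_\Omega vg$ for all $v\in V$. For $k>0$, we insert $t\coloneqq T_kp\in V$. Since $\nabla t=1_{\{|p|<k\}}\nabla p$ and $tp\ge0$,
\begin{equation}\label{eq:trunc}
\beta\|t\|_V^2\le b[t,p]=\int_\Omega tg\le k .
\end{equation}
Let $m(k)$ be the measure of $\{|p|>k\}$ and $K\coloneqq C_4C_6/\beta$. On this set $|t|=k$, so
\[
k^2m(k)^{\frac14+\frac16}\le\|t\|_4\|t\|_6\le Kk,\qquad\text{that is,}\qquad m(k)\le(K/k)^{12/5}.
\]
For $k$ below $s\coloneqq K(\meas\Omega)^{-5/12}$, we use $m(k)\le\meas\Omega$ instead. Then
\begin{equation}\label{eq:p}
\|p\|_2^2=\int_0^\infty2k\,m(k)\,dk\le s^2\meas\Omega+5K^{12/5}s^{-2/5}
=6K^2(\meas\Omega)^{1/6}=\frac{\kappa^2}{\beta^2}.
\end{equation}

\textbf{Duality.} By \eqref{eq:F} and \eqref{eq:p},
\[
\Bigl|\int_\Omega ug\Bigr|=|b[u,p]|=\Bigl|\int_\Omega Fp\Bigr|\le\frac\kappa\gamma\|f\|_2 .
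\]
The supremum of the left-hand side over all such $g$ is $\|u\|_\infty$, whether finite or not, as one sees from normalized multiples of $1_{\{|u|>c\}}\sgn u$. This proves the first claim.

\textbf{The case $n=1$.} With $L\coloneqq\meas\Omega$, the inequality $2\|u\|_\infty\le\|u'\|_1$ gives
$4\gamma\|u\|_\infty^2\le L\gamma\|u'\|_2^2\le L\int_\Omega fu\le L^{3/2}\|f\|_2\|u\|_\infty$.
\end{proof}

The averaged state solves \eqref{eq:E} with zero potential and source $f-(P_hw)(P_hu_h)$. So the theorem, used with $w_\ell=0$, and \eqref{eq:energy} give
\begin{equation}\label{eq:uh}
\|u_h\|_\infty\le\frac\kappa\beta\Bigl(1+\frac{Wc_p^2}{\gamma}\Bigr)\|f\|_2 ,
\end{equation}
which completes item 2.

\begin{remark}
A bootstrapping argument is mentioned in \cite[Remark~4.2]{PM}, with a weaker constant. By \eqref{eq:F}, nothing is lost if only $w^-u$ is moved to the right-hand side. This also avoids a step of the proof in \cite{PM} for $w_\ell<0$, in which the Poincar\'e inequality is applied to $u$ on $\{|u|\ge k\}$ although $u$ does not vanish on the boundary of that set.

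For $n=1$, the bound in \cite{PM} is $\|f\|_2/(2\gamma)$. It has to be read with the normalization $\meas\Omega=1$ used in the proof there, since $A=1$, $w=0$, $f=1$ give $\|u\|_\infty/\|f\|_2=L^{3/2}/8$.
\end{remark}

\paragraph{Assumption~\ref{ass:pde}, item 3.}
We estimate the error directly in the energy norm.

\begin{theorem}\label{thm:error}
Let $-\beta/c_p^2<w_\ell<w_u$. For every $w\in\wad$,
\begin{equation}\label{eq:err}
\|\nabla(u-u_h)\|_2\le\frac{\|f\|_2}{\gamma^2}\bigl(\mu\,\delta_h\|w-P_hw\|_2+c_pW\delta_h^2\bigr).
\end{equation}
If in addition $w\in\BV(\Omega)$, then
\begin{equation}\label{eq:errBV}
\|\nabla(u-u_h)\|_2\le\eta_h\coloneqq\frac{\|f\|_2}{\gamma^2}
\Bigl(\mu\sqrt{(w_u-w_\ell)\TV(w)}\;\delta_h^{3/2}+c_pW\delta_h^2\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $e\coloneqq u-u_h$, $X\coloneqq\|e\nabla u\|_2$, and $Y\coloneqq\gamma^{-1}\|f\|_2\|e\|_V$. Since $u$ and $e$ are bounded, we may insert $v=ue^2$ into \eqref{eq:F}. Dropping the nonnegative term $\int_\Omega w^+u^2e^2$, we find
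\[
\beta X^2\le2\Lambda\|u\|_\infty X\|\nabla e\|_2+\|u\|_\infty\|F\|_2\|e\|_4^2
\le2\Lambda\kappa XY+\beta\kappa C_4^2Y^2 .
\]
For $r,s\ge0$, the inequality $X^2\le rX+s^2$ implies $X\le r+s$. Consequently,
\begin{equation}\label{eq:mult}
\|\nabla(ue)\|_2\le X+\kappa Y\le\mu Y .
\end{equation}
Now we use $a_h[u_h,e]=a[u,e]$, followed by Lemma~\ref{lem:cons}, \eqref{eq:mult}, and \eqref{eq:energy}:
\[
\gamma\|e\|_V^2\le a_h[e,e]=\int_\Omega\bigl((P_hw)(P_hu)-wu\bigr)e
\le\bigl(\mu\,\delta_h\|w-P_hw\|_2+c_pW\delta_h^2\bigr)Y .
\]
This is \eqref{eq:err}. Estimate \eqref{eq:errBV} follows from $\|w-P_hw\|_2^2\le(w_u-w_\ell)\|w-P_hw\|_1$ and \eqref{eq:Ph}.
\end{proof}

Since $\|w-P_hw\|_2\le W(\meas\Omega)^{1/2}$, estimate \eqref{eq:err} proves item 3, uniformly over $\wad$.

The two estimates of \cite[Theorem~4.4]{PM} follow at once. For $w\in\wad\cap\BV(\Omega)$, define $C^a(w)$ and $C^b$ as the coefficients in $\max\{c_p,\beta/W\}\,\eta_h=C^a(w)d_h^{3/2}+C^bd_h^2$. We have $\|e\|_2\le c_p\eta_h$ and, by \eqref{eq:energy}, $\|\nabla e\|_2^2\le2c_p\gamma^{-1}\|f\|_2\,\eta_h$. Hence
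\begin{equation}\label{eq:PM}
\begin{aligned}
\|u-u_h\|_2&\le C^a(w)d_h^{3/2}+C^bd_h^2,\\
\|\nabla(u-u_h)\|_2^2&\le\frac W\beta\,\frac{2c_p}{\gamma}\,\|f\|_2\bigl(C^a(w)d_h^{3/2}+C^bd_h^2\bigr).
\end{aligned}
\end{equation}
In \cite{PM}, one also assumes $w_u<\beta/c_p^2$, and $2c_p/\gamma$ is replaced by $c_p/\gamma+c_p/(\beta-Wc_p^2)$, which is at least as large.

\begin{remark}
The constant $\mu$ involves $\Lambda$. If one wants only \eqref{eq:PM}, but with constants free of $\Lambda$, one can combine Lemma~\ref{lem:cons} with the Aubin--Nitsche argument of \cite{LM,PM}. Let $p$ solve \eqref{eq:E} with matrix $A^T$ and source $e$. Then $\|e\|_2^2=a[e,p]=a_h[u_h,p]-a[u_h,p]$, so
\[
\|e\|_2^2\le\delta_h\|w-P_hw\|_2\bigl(\|u_h\|_\infty\|\nabla p\|_2+\|p\|_\infty\|\nabla u_h\|_2\bigr)+W\delta_h^2\|\nabla u_h\|_2\|\nabla p\|_2 .
\]
Inserting $\|\nabla p\|_2\le c_p\gamma^{-1}\|e\|_2$, $\|p\|_\infty\le\kappa\gamma^{-1}\|e\|_2$, \eqref{eq:energy}, and \eqref{eq:uh} gives the first line of \eqref{eq:PM}. The second follows from $\beta\|\nabla e\|_2^2\le W(\|u\|_2+\|u_h\|_2)\|e\|_2$, after multiplying the constants by $\max\{1,c_p\}$.
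\end{remark}

\subsection{Verification for \texorpdfstring{(OCP$_H$)}{(OCP-H)}}\label{sec:H}
As in \cite{PM}, we assume that $\tilde\Omega$ is a union of cells, so that $P_h(qw)=qP_hw$. We also impose the smallness condition of \cite[Proposition~4.7]{PM},
\begin{equation}\label{eq:small}
\gamma_H\coloneqq\frac{\lambda\min\{1,k_0\}}{\sqrt2}-k_0^2\bigl(1+\tilde q\max\{0,w_u\}\bigr)>0 ,
\end{equation}
and abbreviate $R\coloneqq\gamma_H^{-1}k_0^2\tilde qW\|u_0\|_2$ and $\Phi\coloneqq(1+k_0^2+k_0^2\tilde qW+\gamma_H)R$.

\begin{theorem}\label{thm:H}
Let \eqref{eq:small} hold and $w\in\wad$. Then \eqref{eq:H} and its locally averaged version have unique solutions. They satisfy $\|u\|_\infty,\|u_h\|_\infty\le\kappa\Phi$ and
\[
\|u-u_h\|_{H^1(\Omega,\CC)}\le\frac{k_0^2\tilde q}{\gamma_H}\bigl(\mu\Phi\,\delta_h\|w-P_hw\|_2+WR\,\delta_h^2\bigr).
\]
\end{theorem}
\begin{proof}
\textbf{Existence.} By \eqref{eq:small},
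\[
\Re\Bigl(\frac{1+i}{\sqrt2}\,a[v,v]\Bigr)
=\frac1{\sqrt2}\Bigl(\|\nabla v\|_2^2+k_0\|v\|_{L^2(\partial\Omega)}^2-k_0^2\int_\Omega(1+qw)|v|^2\Bigr)\ge\gamma_H\|v\|_V^2 .
\]
The same lower bound holds for $a_h$, because $\int_\Omega q(P_hw)(P_hv)\bar v=\int_\Omega q(P_hw)|P_hv|^2$. The Lax--Milgram lemma gives unique solutions with $\|u\|_V,\|u_h\|_V\le R$.

\textbf{State bounds.} Define
\[
b[y,v]\coloneqq\int_\Omega(\nabla y\cdot\nabla\bar v+y\bar v)-ik_0\int_{\partial\Omega}y\bar v,\qquad
F\coloneqq(1+k_0^2)u+k_0^2q(wu+wu_0).
\]
Then $\Re b[v,v]=\|v\|_V^2$, $b[u,v]=\int_\Omega F\bar v$, and $\|F\|_2\le\Phi$. Given $g\in L^\infty(\Omega,\CC)$ with $\|g\|_1=1$, let $p\in V$ solve $b[v,p]=\int_\Omega v\bar g$ for all $v\in V$, and put $t\coloneqq T_kp$.

The map $T_k$ is the nearest-point projection onto a disc, so
\[
|T_kz-T_kz'|^2\le\Re\bigl((T_kz-T_kz')\overline{(z-z')}\bigr)\quad\text{for all }z,z'\in\CC .
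\]
In particular it is Lipschitz and $t\in V$. Applied to difference quotients, the inequality gives $|\nabla t|^2\le\Re(\nabla t\cdot\nabla\bar p)$ a.e. Moreover, $t\bar p=|t||p|\ge|t|^2$ holds in $\Omega$ and for the traces. The boundary term in $b[t,p]$ is therefore imaginary, and $\|t\|_V^2\le\Re b[t,p]\le k$.

This is the bound \eqref{eq:trunc} with $\beta=1$, and \eqref{eq:p} used nothing else about $p$. Hence $\|p\|_2\le\kappa$ and $|\int_\Omega u\bar g|=|\int_\Omega F\bar p|\le\kappa\Phi$, that is, $\|u\|_\infty\le\kappa\Phi$. For $u_h$, replace $u$ and $wu$ in $F$ by $u_h$ and $(P_hw)(P_hu_h)$. This preserves $\|F\|_2\le\Phi$.

\textbf{Error estimate.} Put $e\coloneqq u-u_h$, $X\coloneqq\|e\nabla u\|_2$, and $Y\coloneqq\Phi\|e\|_V$. Insert $v=u|e|^2$ into $b[u,v]=\int_\Omega F\bar v$ and take real parts. The boundary term disappears again. Since $\bigl|\nabla|e|^2\bigr|\le2|e||\nabla e|$, we get $X^2\le2\kappa XY+\kappa C_4^2Y^2$, and so $\|\nabla(u\bar e)\|_2\le\mu Y$ as in \eqref{eq:mult}. Lemma~\ref{lem:cons}, applied to $qw$, $u$, and $\bar e$, now yields
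\begin{align*}
\gamma_H\|e\|_V^2\le|a_h[e,e]|&=k_0^2\Bigl|\int_\Omega\bigl(qwu-P_h(qw)P_hu\bigr)\bar e\Bigr|\\
&\le k_0^2\tilde q\bigl(\mu\Phi\,\delta_h\|w-P_hw\|_2+WR\,\delta_h^2\bigr)\|e\|_V .\qedhere
\end{align*}
\end{proof}

This verifies all of Assumption~\ref{ass:pde}. For $w\in\wad\cap\BV(\Omega)$, the error bound takes the form $\tilde C^a\TV(w)^{1/2}d_h^{3/2}+\tilde C^bd_h^2$, as in \eqref{eq:errBV}. This is the a priori estimate of \cite[\S4.2]{PM} with the $H^1$-norm in place of the $L^2$-norm. Our constants involve $C_4$ and $C_6$ where those of \cite{PM} involve an $H^2$-regularity constant.

\subsection{Compactness for the Discrete Total Variation}\label{sec:TV}
The remaining theorem of \cite{PM} does not involve the PDEs, and we include it for completeness. Let $\Omega$ be a box with a tensor product grid of mesh size $\tau$. A lowest-order Raviart--Thomas field $\phi$ has, on each cell, components $\phi_i$ that are affine functions of $x_i$ alone. It is determined by its normal components on the facets, which are constants that can be prescribed freely. Let $\TV_\tau(w)$ be the supremum of $\int_\Omega w\dv\phi$ over all such fields with vanishing normal trace on $\partial\Omega$ and $|\phi|\le1$. The field in the next proof is the one constructed in \cite[\S4.3]{PM}; we only describe it by its degrees of freedom.

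\begin{proposition}
Every cellwise constant $w$ satisfies $\TV(w)\le\sqrt n\,\TV_\tau(w)$. Hence any sequence of cellwise constant $w_\tau$ for which $\|w_\tau\|_1+\TV_\tau(w_\tau)$ is bounded has a subsequence that converges in $L^1(\Omega)$ to an element of $\BV(\Omega)$.
\end{proposition}
\begin{proof}
For an interior facet $E$ orthogonal to the $i$-th axis, let $[w]_E$ be the value of $w$ on the side of smaller $x_i$ minus its value on the other side. Prescribe $\phi_i=\sgn[w]_E$ on $E$, and zero normal components on $\partial\Omega$. Each $\phi_i$ interpolates numbers in $[-1,1]$, so $|\phi|\le\sqrt n$. The divergence theorem on each cell gives
\[
\TV(w)=\sum_E\mathcal H^{n-1}(E)\,\bigl|[w]_E\bigr|=\int_\Omega w\dv\phi\le\sqrt n\,\TV_\tau(w).
\]
The second claim follows because bounded sequences in $\BV(\Omega)$ have $L^1$-convergent subsequences with limit in $\BV(\Omega)$ \cite[Theorem~3.23]{AFP}.
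\end{proof}

\section{Conclusion}\label{sec:concl}
The PDE assumptions behind locally averaged McCormick relaxations follow, for both model problems of \cite{PM}, from the Lax--Milgram lemma, the Sobolev and Poincar\'e inequalities, and two test functions. The same argument gives a smaller state bound for (OCP$_E$), removes the restriction $w_u<\beta/c_p^2$ from the error estimate, and doubles the order of that estimate in $H^1$. The state bounds still depend on Sobolev constants, so we expect bound tightening to remain necessary in computations.

\appendix
\section{Appendix}\label{app}
For convex cells, \eqref{eq:Ph} is the Poincar\'e inequality on each cell. The following argument covers all grids that Assumption~\ref{ass:grid} allows.

\begin{lemma}
On a bounded Lipschitz domain, Assumption~\ref{ass:grid} implies \eqref{eq:Ph}.
\end{lemma}
\begin{proof}
Let $r\in\{1,2\}$ and $v\in W^{1,r}(\Omega)$, and let $C$ denote constants independent of $v$ and $h$. After subtracting its mean, we can extend $v$ to $\tilde v\in W^{1,r}(\R^n)$ with $\|\nabla\tilde v\|_{L^r(\R^n)}\le C\|\nabla v\|_r$. Two points $x,y$ of one cell $Q$ satisfy $|x-y|\le d_h$ and $|x-y|^n\le C\meas Q$. Jensen's inequality thus gives
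\begin{align*}
\|v-P_hv\|_r^r&\le\sum_{Q\in\mathcal Q_h}\int_Q\int_Q\frac{|v(x)-v(y)|^r}{\meas Q}\,dy\,dx\\
&\le C\int_{|z|\le d_h}\frac{\|\tilde v(\cdot+z)-\tilde v\|_{L^r(\R^n)}^r}{|z|^n}\,dz\le Cd_h^r\|\nabla v\|_r^r ,
\end{align*}
where the last step uses $\|\tilde v(\cdot+z)-\tilde v\|_{L^r(\R^n)}\le|z|\,\|\nabla\tilde v\|_{L^r(\R^n)}$. The case $r=1$ extends to $w\in\BV(\Omega)$, because there are smooth $v_j\to w$ in $L^1(\Omega)$ with $\|\nabla v_j\|_1\to\TV(w)$ \cite[Theorem~3.9]{AFP}.
\end{proof}

\end{document}
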